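\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trdeg}{trdeg}

\title{Training Reads and Writes Ghosts:\\ Controllability and Observability of Neural Networks\\ on a Fixed Training Set}
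\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ghost is a nonzero parameter distribution of a neural network that represents the zero function. We determine which ghosts gradient training can detect and which it can create. Fix $n\ge m+3$ generic training inputs in $\RR^m$, and let only the labels vary in time. We prove two theorems for depth-two networks with any Lipschitz analytic activation that is neither affine nor periodic. First, under one explicit and arbitrarily small label perturbation, the training loss on an arbitrarily short time interval determines the whole distribution of neurons, up to the parity of the activation and an explicit set of constant neurons. Second, gradient flow can follow, to any accuracy, every continuous path of distributions that starts at a compactly supported density. In particular, arbitrarily small label perturbations can write a prescribed ghost. For fully connected tanh, logistic and SiLU networks of any depth and any widths, we prove that the $n$ training gradients satisfy H\"ormander's condition outside a set of codimension two. When the last hidden layer is wide, arbitrarily small label perturbations therefore drive gradient flow exactly from one generic interpolating network to any other. The number of inputs does not depend on the size of the network and cannot be reduced below $m+1$.
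\end{abstract}

\section{Introduction}
This section states the role of ghosts in learning as a question about a differential equation, outlines our method, and compares it with earlier work.

\subsection{Training Equation and Scope}
A neuron with parameter $\theta=(c,a,b)\in\RR\times\RR^m\times\RR$ computes $\phi_x(\theta)=c\,\sigma(a\cdot x+b)$. A probability measure $\mu$ on neurons defines the depth-two network
\[
f_\mu(x):=\int\phi_x\dd\mu=S[\gamma_\mu](x),\qquad
S[\gamma](x):=\int\sigma(a\cdot x+b)\dd\gamma(a,b),
\]
where $\gamma_\mu$ is the $(a,b)$-marginal of the signed measure $c\mu$. Sonoda, Ishikawa and Ikeda \cite{SII}, who give the bias the opposite sign, solved $S[\gamma]=f$ and described the infinite-dimensional null space of $S$. Its elements are the ghosts. They showed that a ghost can store functions, and that a designed change of the parameters retrieves them. They left open whether learning itself couples the ghost to the output \cite[Section~10.2]{SII}.

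We answer this question for gradient flow on the square loss. Fix inputs $x_1,\dots,x_n$, put $X_x:=\nabla\phi_x$, and abbreviate $\phi_i:=\phi_{x_i}$ and $X_i:=X_{x_i}$. For labels $y_i(t)$, training in the mean-field scaling \cite{CB} is the equation
\begin{equation}\label{eq:train}
\partial_t\Phi_t=\sum_{i=1}^n\bigl(y_i(t)-f_{\mu_t}(x_i)\bigr)\,X_i\circ\Phi_t,
\qquad \Phi_0=\id,\qquad \mu_t=(\Phi_t)_\#\mu_0 .
\end{equation}
Its \emph{loss curve} is $t\mapsto\frac12\sum_i(y_i(t)-f_{\mu_t}(x_i))^2$.

At each instant, \eqref{eq:train} sees $n$ numbers and moves in $n$ directions, while $\mu$ has infinitely many degrees of freedom. If only the output weights were trained, all but $n$ directions of $\gamma$ would stay unseen and unchanged forever. We show that the opposite holds when the hidden weights are trained too.

\subsection{Residual control method for reading and writing}
The following outline is made rigorous in Section~\ref{sec:abstract}.

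\begin{tcolorbox}[breakable,colback=black!4,colframe=black!35,boxrule=0.5pt]
\textbf{Residual control method.}
Regard the residuals $u_i=y_i-f_{\mu_t}(x_i)$ as controls, so that each neuron obeys
\begin{equation}\label{eq:control}
\dot\theta=\sum_i u_i(t)X_i(\theta).
\end{equation}
Take any bounded control on $[0,1]$, run it $T$ times more slowly, and let $\mu_t$ be the transported measure. Then $\mu_t$ solves \eqref{eq:train} for the labels
\begin{equation}\label{eq:slow}
y_i(t):=f_{\mu_t}(x_i)+T^{-1}u_i(t/T).
\end{equation}
Thus a motion that barely changes the training outputs needs barely any change of the labels.

\emph{Writing.} Following $X_i,X_j,-X_i,-X_j$ for time $h$ each moves every neuron by $h^2[X_i,X_j]+O(h^3)$. Iterating makes the whole Lie algebra $L$ generated by $X_1,\dots,X_n$ available.

\emph{Reading.} For a function $h$ of the neuron,
\[
\frac{\mathrm d}{\mathrm dt}\int h\dd\mu_t=\sum_iu_i(t)\int X_ih\dd\mu_t .
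\]
A small jump of one label isolates one term. Repeating this reveals all integrals of the form $\int X_{i_1}\cdots X_{i_k}\phi_i\dd\mu_0$.
\end{tcolorbox}

Both tasks thus depend on the size of $L$, and the main work is to determine it. The generators are dictated by the architecture, and their number stays fixed as the network grows.

\subsection{Related Work and Context}
\subsubsection{Conservation Laws and Invariant Manifolds}
Marcotte, Gribonval and Peyr\'e \cite{MGP} used the Lie algebra of the gradients to count conservation laws. The classification \cite{BH} goes beyond homogeneous activations, and uses long brackets for polynomial ones. Closest to us, Zhao, Luo and Zhang \cite{ZLZ} identified the data-independent invariant manifolds with unions of orbits of $\{X_x:x\in\RR^m\}$. They proved that for generic finite depth-two networks these all come from symmetries. These works range over all data sets, and they concern finite width. We fix as few as $m+3$ inputs, for all widths at once.

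\subsubsection{Ensemble Control}
In control-theoretic models of deep networks, the weights steer an ensemble of data points \cite{CLT,AS}. Here the data steer an ensemble of neurons. Agrachev and Sarychev \cite{AS} deduce approximate controllability from density of a Lie algebra, and Proposition~\ref{prop:steer} is a version of their principle. Density has been established for specially constructed generators \cite{AS,JC} and for the family of all gradient fields \cite{KMP}. To obtain it for a network we use Razmyslov's recovery of functions from vector fields \cite{Raz}.

\subsubsection{Identification and Perturbed Training}
Recovering a finite network from its input-output map is a classical problem \cite{Fef}; see \cite{GT} for sampling results for tanh networks. No number of function values can detect a ghost. Our readout instead uses the observation space of nonlinear control theory \cite{HK}. Random label noise is known to move parameters along the set of interpolants \cite{BGVV}, and adversarial data ordering has been shown experimentally to manipulate training \cite{Shu}. We determine how far small perturbations can reach.

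\subsection{Contributions and Organization}
Section~\ref{sec:abstract} collects the tools that do not depend on the architecture. Section~\ref{sec:lie} determines the Lie algebra of a depth-two network on $m+3$ generic inputs (Theorem~\ref{thm:lie}). Section~\ref{sec:ghost} proves the reading and writing theorems (Theorems~\ref{thm:read} and~\ref{thm:write}), and Section~\ref{sec:examples} gives examples. Section~\ref{sec:deep} treats finite networks of arbitrary depth (Theorem~\ref{thm:deep}) by a separate argument, based on a transcendence theorem of Ax. Section~\ref{sec:discussion} describes the limits of the results. The proofs are in the appendices.

\section{Abstract Readout and Steering Principles}\label{sec:abstract}
In this section $\phi_x(\theta)$ is any real-analytic function on $\RR^m\times\RR^D$ with $D\ge2$, and $f_\mu(x)=\int\phi_x\dd\mu$. If $\mu_0$ is a point mass, \eqref{eq:train} is ordinary gradient flow for the model $\phi$. Labels are bounded and measurable. We consider solutions for which $\Phi_t-\id$ is bounded on $\supp\mu_0$. For compactly supported $\mu_0$, Picard iteration in the supremum norm gives local existence and uniqueness.

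\subsection{Readout and Steering}
\begin{definition}[Probes and response functions]
A \emph{probe} is a label schedule
\[
y_i(t)=y_i^*+\eps\sum_{k\ge1}2^{-k}\,\mathbf 1_{\{t\ge t_{ik}\}},
\]
where $y^*\in\RR^n$, $\eps>0$, the times $t_{ik}$ are all distinct, and $\{t_{ik}\}_k$ is dense in $(0,\infty)$ for each $i$. A \emph{response function} is a function $X_{i_1}\cdots X_{i_k}\phi_i$ with $k\ge0$.
\end{definition}

\begin{proposition}[Readout]\label{prop:read}
Let $\mu_t$ and $\mu'_t$ solve \eqref{eq:train} on $[0,T]$ with the same probe. Assume that each response function is bounded on the union of their supports. If the loss curves coincide, then $\int h\dd\mu_0=\int h\dd\mu_0'$ for every response function $h$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:principles}. We compare jumps and induct on the length of $h$.
\end{proof}

\begin{proposition}[Steering]\label{prop:steer}
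Assume that the $X_i$ are complete. Let $V_s$, $0\le s\le1$, be smooth vector fields, piecewise smooth in $s$ and supported in a common compact set. Assume that each $V_s$ is a locally uniform limit of elements of $L$. For every compact $K$ and $\delta>0$, some piecewise constant control makes the flow of \eqref{eq:control} stay within $\delta$ of the flow of $V_s$ on $[0,1]\times K$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:principles}. Commutators of flows give a consistent Euler scheme.
\end{proof}

\subsection{Spare Inputs and Multipliers}
We call $L$ \emph{bracket generating} at $\theta$ if its values at $\theta$ fill $\RR^D$. This is H\"ormander's condition. The \emph{orbit} of a point consists of the points reached from it by finitely many flow segments of the fields $\pm X_i$. A closed set is \emph{thin} if it misses the segment $[p,q]$ for almost every $(p,q)$. This is the form of codimension two that we need.

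\begin{lemma}[One spare input]\label{lem:spare}
Suppose that for almost every $(x_1,\dots,x_k)$ the fields $X_1,\dots,X_k$ are bracket generating at some point. Suppose also that no piece of an analytic hypersurface is tangent to $X_x$ for all $x$. Then, for almost every $(x_1,\dots,x_{k+1})$, the fields $X_1,\dots,X_{k+1}$ are bracket generating outside a thin set.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:principles}. Only countably many hypersurfaces must be crossed.
\end{proof}

At continuous width we also need products of functions. The form $\omega$ in the next lemma is due to Razmyslov \cite{Raz}. We include a proof because we need to know that it involves only $2$-jets, that is, Taylor polynomials of degree two.

\begin{lemma}[Multipliers]\label{lem:mult}
There is a multilinear expression $\omega(Y_1,\dots,Y_l)$ in the $2$-jets of vector fields on $\RR^D$, with constant coefficients, that has the following properties. Let $L$ be a Lie algebra of smooth vector fields, and let $\R$ be the algebra generated by $1$ and the functions $\omega(Y_1,\dots,Y_l)$ with $Y_j\in L$.
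\begin{enumerate}
\item If $r\in\R$ and $Y\in L$, then the product $rY$ lies in $L$ and the derivative $Yr$ lies in $\R$.
\item If every $2$-jet at $p$ is attained by an element of $L$, then $\R$ contains a coordinate system at $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mult}. Suitable alternating products of the operators $\ad Y_j$ have order zero.
\end{proof}

\section{Neural-Network Specialization: The Lie Algebra of the Training Gradients}\label{sec:lie}
We return to $\phi_x(\theta)=c\,\sigma(a\cdot x+b)$, so that $D=m+2$ with $m\ge1$. Sections~\ref{sec:lie} and~\ref{sec:ghost} assume the following.

\begin{condition}\label{cond}
The activation $\sigma:\RR\to\RR$ is real-analytic and Lipschitz, and it is neither affine nor periodic.
\end{condition}

Then $|X_x(\theta)|\le C(1+|x|)(1+|\theta|)$, so the fields $X_x$ are complete. Two obstructions are present for every data set.

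\begin{definition}[Symmetries and frozen neurons]
Let $\Gamma$ be the group of maps $(c,a,b)\mapsto(\epsilon c,\kappa a,\kappa b+\beta)$, with $\epsilon,\kappa\in\{\pm1\}$ and $\beta\in\RR$, for which $\sigma(\kappa z+\beta)=\epsilon\sigma(z)$ for all $z$. Put
\[
Z:=\{a=0,\ \sigma'(b)=0\}\cup\{a=0,\ c=\sigma(b)=0\},\qquad\Omega:=\RR^D\setminus Z .
\]
\end{definition}

Since $\sigma$ is not periodic, only the identity has $\kappa=1$, so $|\Gamma|\le2$. The elements of $\Gamma$ are isometries preserving every $\phi_x$, so the fields $X_x$ are $\Gamma$-equivariant. The set $Z$ is a locally finite union of lines and points. It is invariant under $\Gamma$ and under every $X_x$, and it contains the fixed points of any nontrivial element of $\Gamma$. The next theorem says that generically there is no further obstruction.

\begin{theorem}[Structure of the training algebra]\label{thm:lie}
Let $n\ge m+3$. For almost every $(x_1,\dots,x_n)$ the following hold.
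\begin{enumerate}
\item $\Omega$ is a single orbit, and $L$ attains every $2$-jet at every point of $\Omega$.
\item If $p\in\Omega$ and $q\notin\Gamma p$, then $r(p)\ne r(q)$ for some $r\in\R$.
\item Every continuous $\Gamma$-equivariant vector field with compact support in $\Omega$ is a locally uniform limit of elements of $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:jets}--\ref{app:lie}. We let $m+2$ inputs coalesce and compute three brackets. One more input removes all accidental invariant hypersurfaces and symmetries.
\end{proof}

We call inputs with these three properties \emph{regular}. Regularity does not involve the width, the labels or the initialization.

\section{Neural-Network Specialization: Reading and Writing Ghosts}\label{sec:ghost}
We now apply the two principles of Section~\ref{sec:abstract}. Throughout, the inputs are regular, and $\bar\mu$ is the average of $\mu$ over $\Gamma$.

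\subsection{Reading}
Call $\mu$ \emph{admissible} if it has compact support, or if $c$ is bounded on $\supp\mu$ and $\sigma$ and each of its derivatives are bounded. The Picard argument applies in both cases. Every nonzero finite real measure $\gamma$ equals $\gamma_\mu$ for some $\mu$ with $|c|=\|\gamma\|_{\rm TV}$. So for tanh, the Gaussian and its distribution function, the second case covers all real finite-measure ghosts, including the Schwartz ghosts of \cite{SII}.

\begin{theorem}[The loss curve determines the parameters]\label{thm:read}
Train two admissible measures $\mu$ and $\mu'$ with the same probe. If their loss curves agree on some interval $[0,T]$ with $T>0$, then $\bar\mu=\bar\mu'$ on $\Omega$. Conversely, if $\bar\mu=\bar\mu'$, then the loss curves agree for all label schedules.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rw}. The response functions span a space containing $\R\cdot\sum_i|X_i|^2$.
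\end{proof}

The measures may be atomic, so finite networks of unknown width are included.

\subsection{Writing}
Let $W_2$ be the Wasserstein distance on probability measures with finite second moments.

\begin{theorem}[Training follows every path]\label{thm:write}
Let $(\nu_s)_{0\le s\le1}$ be a $W_2$-continuous path, with $\nu_0$ compactly supported and absolutely continuous. For every $\eps>0$ there are $T>0$ and piecewise continuous labels such that the solution of \eqref{eq:train} with $\mu_0=\nu_0$ satisfies
\[
W_2(\bar\mu_t,\bar\nu_{t/T})<\eps,\qquad |y_i(t)-f_{\nu_{t/T}}(x_i)|<\eps
\qquad(0\le t\le T,\ 1\le i\le n).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rw}. We approximate the path by a flow supported in $\Omega$ and apply Proposition~\ref{prop:steer}.
\end{proof}

The group $\Gamma$ acts on signed measures $\gamma$ by moving $(a,b)$ and multiplying by $\epsilon$. Let $\bar\gamma$ be the average, so that $\gamma_{\bar\mu}=\bar\gamma_\mu$. Call $\gamma$ a \emph{parity ghost} if $\bar\gamma=0$. For odd or even $\sigma$, these are the superpositions of the antipodal relations in \cite[Section~7.3]{SII}.

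\begin{corollary}[Ghosts under training]\label{cor:ghost}\leavevmode
\begin{enumerate}
\item Let $\mu,\mu'$ be admissible and give no mass to $Z$. If $\gamma_\mu-\gamma_{\mu'}$ is not a parity ghost, then under any probe the loss curves differ on every interval $[0,T]$, even when $f_\mu=f_{\mu'}$.
\item Let $\mu_0$ be compactly supported and absolutely continuous, with $f_{\mu_0}(x_i)=y_i^*$. Let $\gamma$ be a finite real measure with finite second moments and $S[\gamma](x_i)=0$ for all $i$. For each $\eps>0$ there is a training run with $|y_i(t)-y_i^*|<\eps$ such that
\[
\bigl|f_{\mu_t}(x)-f_{\mu_0}(x)-(t/T)S[\gamma](x)\bigr|<\eps\qquad(|x|\le1/\eps,\ 0\le t\le T),
\]
and $\bar\gamma_{\mu_T}\to\bar\gamma_{\mu_0}+\bar\gamma$ weakly as $\eps\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is immediate from Theorem~\ref{thm:read}. For part 2, see Appendix~\ref{app:rw}.
\end{proof}

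If $\gamma$ is a ghost, part 2 writes it while the represented function stays almost fixed. If $S[\gamma]$ vanishes only at the training inputs, it changes the predictions elsewhere while the training error stays almost zero.

\section{Examples of Symmetries and Frozen Neurons}\label{sec:examples}
The usual smooth activations satisfy Condition~\ref{cond}, with the following exceptional data. Here $b_*$ is the unique critical point of the activation.
\begin{center}
\begin{tabular}{lll}
\toprule
Activation & Nontrivial element of $\Gamma$ & $Z$\\
\midrule
logistic, softplus, Gaussian distribution function & none & $\emptyset$\\
$\tanh$, $\arctan$ & $(-c,-a,-b)$ & $\{0\}$\\
Gaussian & $(c,-a,-b)$ & $\{a=0,\ b=0\}$\\
GELU, SiLU & none & $\{0\}\cup\{a=0,\ b=b_*\}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, the loss curve determines $\mu$ with no ambiguity.

Some hypotheses on the inputs and on the activation are necessary. Suppose the vectors $(x_i,1)$ do not span $\RR^{m+1}$, as always happens for $n\le m$. Then the component of $(a,b)$ orthogonal to them neither changes nor affects the loss, so both theorems fail. For $\sigma(z)=e^z$ each neuron conserves $c^2/2-b$, and for ReLU it conserves $c^2-|a|^2-b^2$. Theorem~\ref{thm:write} fails for both.

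\section{Further Developments: Finite Networks of Arbitrary Depth}\label{sec:deep}
For a finite network the steering can be made exact, and the restriction to depth two can be removed. Consider $d$ hidden layers of arbitrary widths $N_1,\dots,N_d$:
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma(z_\ell)\quad(1\le\ell\le d),\qquad
\phi_x(\theta)=W_{d+1}h_d .
\]
Now $\theta\in\RR^D$ lists all weights and biases. Training is the ordinary gradient flow $\dot\theta=\sum_i(y_i(t)-\phi_i(\theta))X_i(\theta)$.

\begin{theorem}[Finite networks]\label{thm:deep}
Let either $d=1$ and $\sigma$ satisfy Condition~\ref{cond}, or $d$ be arbitrary and $\sigma(z)$ be one of $\tanh z$, $1/(1+e^{-z})$ and $z/(1+e^{-z})$. Let $n\ge m+3$. For almost every $(x_1,\dots,x_n)$ the following hold.
\begin{enumerate}
\item The set $\E$ where $X_1,\dots,X_n$ are not bracket generating is thin. For $d=1$, it consists exactly of the networks with a neuron in $Z$ or with two neurons in the same $\Gamma$-orbit.
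\item Let $\vartheta:[0,1]\to\RR^D$ be continuous with endpoints outside $\E$, and let $\eps>0$. There are $T$ and piecewise continuous labels such that gradient flow from $\vartheta(0)$ satisfies $\theta(T)=\vartheta(1)$ and
\[
|\theta(t)-\vartheta(t/T)|<\eps,\qquad|y_i(t)-\phi_i(\vartheta(t/T))|<\eps\qquad(0\le t\le T).
\]
\item For almost every $\theta$, any $\theta'\in\RR^D$ with the same loss curve under a probe, on some interval $[0,T]$, represents the same function on all of $\RR^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deep}. While the network is trained on one example, its activations at a suitable other input are algebraically independent functions of time. This rules out linear relations among the transported gradients.
\end{proof}

\begin{corollary}[Reaching every generic interpolant]\label{cor:interp}
Assume in addition that all $N_\ell\ge2$ and $N_d\ge2n$. There is a thin set $\E'$ with the following property. Let $\theta^0,\theta^1\notin\E'$ both fit the labels $y^*$, and let $\eps>0$. Then there are labels within $\eps$ of $y^*$, and equal to $y^*$ after a finite time $T$, for which gradient flow from $\theta^0$ reaches $\theta^1$ at time $T$ and stays there.
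\end{corollary}
\begin{proof}
See Appendix~\ref{app:interp}. The two networks are joined by a path of interpolants.
\end{proof}

\section{Discussion}\label{sec:discussion}
We comment on the meaning of the results and on what they leave open.

\subsection{Static and Dynamic Nullity}
The null space of $S$ measures what function evaluation cannot see. By Theorem~\ref{thm:read}, training is blind only to parity and to some information about neurons in $Z$. In particular, a summary of $\mu$ that predicts training exactly for all label schedules must retain all of $\bar\mu|_\Omega$. The ghost cannot be discarded from such a description, although it can be discarded for inference.

\subsection{Label Perturbations and Implicit Bias}
Corollary~\ref{cor:interp} shows that no bound on the size of label errors protects the choice of interpolant over unlimited time. Theorem~\ref{thm:deep}(1) also excludes every nonconstant continuous function of the parameters that is conserved for all labels, even one that depends on the training inputs. By H\"ormander's theorem \cite{Hor}, every operator $\sum_iX_i^2+Y$ with a smooth drift $Y$ is hypoelliptic outside $\E$. Such operators generate gradient flow with white label noise. That noise has rank at most $n$, however large $D$ is.

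\subsection{Scope}
The results are qualitative. We give no bound on the writing time and no stability estimate for the readout. The writing schedule depends on the initial state and the target. We do not claim that constant labels suffice for reading. The cases $n=m+1$ and $n=m+2$, and deep networks with other analytic activations, remain open.

\section{Conclusion}
On $m+3$ generic inputs, gradient flow with arbitrarily small label perturbations reads and writes the ghosts of a depth-two network, with explicit exceptions. The same number of inputs gives access to every parameter of a generic tanh, logistic or SiLU network, whatever its depth and widths.

\appendix
\section{Proofs of the Abstract Principles}
We use five standard facts; see \cite{ASach} for (F3) and (F4).

\textbf{(F1)} The zero set of a nonzero analytic function $F$ on a connected manifold is null, and it is covered by countably many connected analytic hypersurfaces. In a chart, take the components of the sets $\{\partial^\alpha F=0,\ \nabla\partial^\alpha F\ne0\}$.

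\textbf{(F2)} A closed set covered by countably many submanifolds of codimension at least two is thin, by a dimension count. A thin set is null, contains no piece of a hypersurface, and disconnects no ball.

\textbf{(F3)} For analytic fields, the dimension of the space of $k$-jets of $L$ is constant along orbits. Indeed, for $X,Y\in L$ the $k$-jet of $(e^{tX})^*Y$ at $p$ is analytic in $t$, and its derivatives at $t=0$ are jets of the fields $(\ad X)^jY\in L$.

\textbf{(F4)} (Chow--Rashevskii.) If $L$ is bracket generating on a connected open set $U$, then any two points of $U$ are joined within $U$ by finitely many flow segments of the $\pm X_i$.

\textbf{(F5)} For $D\ge2$ and $k\ge1$, the vector fields with homogeneous coefficients of degree $k$ form the sum of two inequivalent irreducible $\mathfrak{gl}_D$-modules. These are the divergence-free fields and the polynomial multiples of the Euler field $\sum_j\theta_j\partial_j$. So a field in neither summand generates the whole space.

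\subsection{Proofs of Readout, Steering and the Spare-Input Lemma}\label{app:principles}
\emph{Proposition~\ref{prop:read}.} Put $\Delta=\eps2^{-k}$. At $t=t_{ik}$ only the label $y_i$ jumps, so the loss jumps by $\Delta(y_i(t)-f_{\mu_t}(x_i))-\Delta^2/2$. Hence $f_{\mu_t}(x_i)=f_{\mu'_t}(x_i)$ on a dense set of times, and by continuity for all $t$. The two solutions thus have the same residuals $u_i$.

For a response function $h$, let $e_h(t)=\int h\dd(\mu_t-\mu'_t)$. By the boundedness assumption, $e_h$ is continuous and
\[
e_h(t)-e_h(0)=\int_0^t\sum_iu_i(s)\,e_{X_ih}(s)\dd s .
\]
Suppose $e_h\equiv0$. The integrand is right-continuous, so it vanishes on $[0,T)$. Its jump at $t_{ik}$ is $\Delta\,e_{X_ih}(t_{ik})$. Hence $e_{X_ih}\equiv0$ for each $i$. Induction from $h=\phi_i$ finishes the proof. \qed

\emph{Proposition~\ref{prop:steer}.} Let $Y$ be a bracket of $k$ generators. The corresponding iterated commutator of flows, with times $t_1,\dots,t_k$, equals $\id+t_1\cdots t_k(Y+O(|t|))$ locally uniformly. Composing such maps gives, for each $Y\in L$, a product of flows $g_h=\id+hY+o(h)$ whose total flow time tends to $0$ as $h\downarrow0$.

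By Gronwall's inequality we may assume that $V_s$ is piecewise constant in $s$. Let $C$ be a common Lipschitz constant. Let $B$ be a ball containing the $2$-neighborhood of all trajectories from $K$. On each time piece choose $Y\in L$ with $|Y-V_s|\le\eta$ on $B$. Divide the piece into steps of length $h$, and perform $g_h$ during each step by rescaling time. As long as it is at most $1$, the error $e_j$ after $j$ steps satisfies
\[
e_{j+1}\le(1+Ch)e_j+h(\eta+o(1)).
\]
Thus $e_j\le e^C(\eta+o(1))$, and the displacement within a step is $o(1)$. Choose $\eta$ small, and then $h$ small. \qed

\emph{Lemma~\ref{lem:spare}.} Fix $x_1,\dots,x_k$ as in the hypothesis. By (F1), applied to a determinant of brackets, the set where $X_1,\dots,X_k$ are not bracket generating is covered by connected analytic hypersurfaces $H_1,H_2,\dots$. Each $H_j$ has a point where some $X_x$ is transverse to it, and then $X_x$ is transverse there for almost every $x$. Choose $x_{k+1}$ with this property for all $j$.

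The failure set $\E$ of the $k+1$ fields lies in $\bigcup_jH_j$. It is a common zero set of analytic functions, and it is flow-invariant by (F3). If it contained some $H_j$, the transverse flow would fill an open subset of $\E$, which is impossible. So $\E\cap H_j$ lies in the zero set of a nonzero analytic function on $H_j$. By (F1) and (F2), $\E$ is thin. Finally, the set of $(x_1,\dots,x_{k+1},p,q)$ for which $[p,q]$ meets $\E$ is closed, so Fubini's theorem applies. \qed

\subsection{Proof of the Multiplier Lemma}\label{app:mult}
Put $N=D^2+2D$. For a multilinear noncommutative polynomial $P$, write $P[Y]=P(\ad Y_1,\dots,\ad Y_l)$. Call $P$ \emph{block-alternating} if its variables split into blocks of size $N$ and it is alternating in each block.

\emph{Step 1: such a $P[Y]$ has order zero.} Give the monomial field $\theta^\alpha\partial_j$ the weight $|\alpha|-1$. Weights add under brackets. To compute $(P[Y]V)(0)$, we may assume by multilinearity that $V$ and all $Y_j$ are monomial fields. The value is zero unless the total weight is $-1$ and the monomials in each block are distinct.

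There are $D$ monomials of weight $-1$ and $D^2$ of weight $0$. A block with $k\le D$ members of weight $-1$ thus has at least $2D-k$ members of positive weight. Its weight is at least $2(D-k)\ge0$, and it is positive if some member has weight above $1$. So a nonzero value requires $V$ to have weight $-1$ and every $Y_j$ to have weight at most $1$. By translation invariance, $P[Y]$ is multiplication by a matrix function, which is multilinear in the $2$-jets of the $Y_j$ with constant coefficients.

\emph{Step 2: some such $P[Y]$ is nonzero.} The projective vector fields on $\RR^D$ form a copy of $\mathfrak{sl}_{D+1}(\RR)$, of dimension $N$. By multilinearity and complexification, it suffices to find a block-alternating $P$ that does not vanish in the adjoint representation of $\mathfrak k=\mathfrak{su}(D+1)$. Let $e=(e_1,\dots,e_N)$ be an orthonormal basis for $\langle u,v\rangle=-\operatorname{tr}(\ad u\ad v)$. The matrices $A_j=\ad e_j$ are skew-symmetric and linearly independent.

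For suitable matrix units $B_j$, the sum $\sum_\pi\sgn(\pi)B_0A_{\pi1}B_1\cdots A_{\pi N}B_N$ is a matrix unit times a prescribed $N\times N$ minor of the array of entries of the $A_j$. So it can be made nonzero. By Burnside's theorem, words in the $A_j$ span all matrices, so the $B_j$ can be replaced by words. We obtain a multilinear $Q(\xi_1,\dots,\xi_N;\eta_1,\dots,\eta_r)$, alternating in $\xi$, with $Q[e;e_J]\ne0$ for some $J\in\{1,\dots,N\}^r$. Let $Q^*$ be $(-1)^{N+r}$ times $Q$ with its words reversed, and put $H=Q^*(\xi;\eta)Q(\xi';\eta')$. Then
\begin{equation}\label{eq:pos}
\sum_JH[e,e;e_J,e_J]=\sum_JQ[e;e_J]^{\mathsf T}Q[e;e_J]\ne0 .
\end{equation}

It remains to absorb the $\eta$ and $\eta'$ into blocks. For new variables $u,v$, let $T_{uv}H=-\sum_kH|_{\xi_k\mapsto[u,[v,\xi_k]]}$. This is still alternating in $\xi$. On $\mathfrak k$ it equals $\langle u,v\rangle H$, because an endomorphism acts on the top exterior power by its trace. Apply $T_{u_kv_k}$ for $k=1,\dots,N-1$, set $(u_N,v_N)=(\eta_1,\eta_1')$, and antisymmetrize in $u$ and in $v$. At $u=v=e$, orthonormality leaves $(N-1)!\sum_jH|_{\eta_1=\eta_1'=e_j}$. Repeat this for each pair $(\eta_s,\eta'_s)$. The result is block-alternating, and its value at $(e,\dots,e)$ is a positive multiple of \eqref{eq:pos}.

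\emph{Step 3: scalar values.} The matrices $P[Y](0)$, over all block-alternating $P$ and all fields $Y$, span a nonzero subalgebra of the $D\times D$ matrices. It is invariant under conjugation, so it consists either of the scalars or of all matrices. In the first case keep the $P$ of Step 2. In the second case, take a multilinear polynomial whose values on $D\times D$ matrices are scalar and not all zero \cite{For}. By multilinearity it is nonzero at some matrices $P_j[Y^{(j)}](0)$. Substitute these $P_j$ into it, in disjoint variables. In both cases we get a block-alternating $P$ such that $P[Y]$ is multiplication by a scalar function $\omega(Y)$, with $\omega\not\equiv0$.

\emph{Step 4: the two properties.} For $Y_j\in L$ the operator $P[Y]$ preserves $L$. Commuting it with $\ad V$ gives $V\omega(Y)=\sum_j\omega(\dots,[V,Y_j],\dots)$. This proves part 1.

Let $L$ attain all $2$-jets at $p=0$. The cubic terms of its elements with zero $2$-jet form a $\mathfrak{gl}_D$-module. This module contains $[\theta_1^2\partial_1,\theta_1\theta_2\partial_1]=-\theta_1^2\theta_2\partial_1$. By (F5), $L$ attains all $3$-jets. So the differentials $\mathrm d\omega(Y)(0)$ with $Y_j\in L$ are the same as those obtained from arbitrary smooth fields, and their span is $GL_D$-invariant. If the span were zero, then by translation every $\omega(Y)$ would be constant, and compactly supported fields would give $\omega\equiv0$. Hence it is the whole cotangent space. \qed

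\section{Proofs for Depth Two}
We first record two consequences of Condition~\ref{cond}.

\textbf{(S1)} \emph{The space $\V=\operatorname{span}\{\sigma,\sigma',z\sigma'\}$ has dimension three. In particular $(\sigma/\sigma')''\not\equiv0$.} Otherwise $\sigma=(\alpha z+\beta)\sigma'$. If $\alpha=0$, then $\sigma$ is an exponential. If $\alpha\ne0$, its Taylor series at $-\beta/\alpha$ has a single term. Neither is both Lipschitz and non-affine.

\textbf{(S2)} \emph{$(\sigma\sigma'')'\not\equiv0$.} Otherwise $\sigma\sigma''$ is a constant, which is nonzero since $\sigma$ is not affine. Then $\sigma''$ has a fixed sign and $|\sigma''(z)|\ge C^{-1}(1+|z|)^{-1}$. So $\sigma'$ is unbounded, a contradiction.

With $z=a\cdot x+b$, the components of $X_x(\theta)$ are $\sigma(z)$, $cx\sigma'(z)$ and $c\sigma'(z)$. Let $\V_\theta$ be their span as functions of $x$. By (S1),
\begin{equation}\label{eq:span}
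\operatorname{span}_xX_x(\theta)=\RR^D\iff\dim\V_\theta=D\iff c\ne0\text{ and }a\ne0 .
\end{equation}

\subsection{Attaining All 2-Jets}\label{app:jets}
\begin{lemma}\label{lem:jets}
There is $p_0\in\Omega$ such that, for almost every $(x_1,\dots,x_{m+2})$, the Lie algebra generated by $X_1,\dots,X_{m+2}$ attains every $2$-jet at $p_0$.
\end{lemma}
\begin{proof}
The conclusion is the nonvanishing of one of countably many determinants, each analytic in the inputs. So one choice of inputs suffices. Put $g_k=c\sigma^{(k)}(b)$ and $Y_k=\nabla g_k=\sigma^{(k)}\partial_c+c\sigma^{(k+1)}\partial_b$. Take the inputs $0,he_1,\dots,he_m,-he_1$. As $h\to0$, difference quotients of their fields converge, with all derivatives, to
\[
A=Y_0,\qquad B_j=g_1\partial_{a_j}+a_jY_1\quad(1\le j\le m),\qquad C=g_2a_1\partial_{a_1}+\tfrac12a_1^2Y_2 .
\]
The conclusion is an open condition, so it suffices to prove it for these fields. Put
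\[
\lambda_1=\frac{Y_0g_1}{g_1}=\frac\sigma c+c\sigma'',\qquad
\lambda_2=\frac{Y_0g_2}{g_2}=\frac\sigma c+\frac{c\sigma'\sigma'''}{\sigma''} .
\]
By (S1) and (S2), choose $b$ at which $\sigma$, $\sigma'$, $\sigma''$, $(\sigma\sigma'')'$ and $(\sigma/\sigma')''$ are all nonzero. Then choose $c\ne0$ with $\partial_c\lambda_2\ne0$. Center the coordinates at $p_0=(c,0,b)$, and let $\Pi$ be the $(c,b)$-plane. Let $\mathfrak h$ be the Lie algebra of linear parts of those generated fields that vanish at $p_0$. In linear and quadratic parts, all coefficients are evaluated at $p_0$, and differentials are regarded as linear functions on $\Pi$.

\emph{Linear parts.} The field $C$ gives $a_1\partial_{a_1}\in\mathfrak h$. Direct calculation gives
\begin{align*}
[A,B_j]&=\lambda_1g_1\partial_{a_j}+a_j[Y_0,Y_1],\qquad
[Y_0,Y_1]=\bigl(\sigma\sigma''-\sigma'^2+c^2(\sigma'\sigma'''-\sigma''^2)\bigr)\partial_b,\\
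[C,B_1]&=-g_1g_2\partial_{a_1}+a_1(g_2Y_1-g_1Y_2)+O(a_1^2).
\end{align*}
So $[A,B_j]-\lambda_1(p_0)B_j$ and $[C,B_1]+g_2(p_0)B_1$ vanish at $p_0$. Their linear parts are
\begin{equation}\label{eq:lin}
g_1\,\mathrm d\lambda_1\,\partial_{a_j}+a_jv\qquad\text{and}\qquad-g_1\,\mathrm dg_2\,\partial_{a_1}+a_1w,
\end{equation}
where
\[
w=2g_2Y_1-g_1Y_2=c\sigma'\sigma''\partial_c+c^2(2\sigma''^2-\sigma'\sigma''')\partial_b,\qquad
v=[Y_0,Y_1]-\lambda_1Y_1=-\frac{\sigma'}cY_0-w .
\]
Since $\lambda_1-g_2=\sigma/c$, we find
\[
\mathrm d\lambda_1\wedge\mathrm dg_2=-\frac{(\sigma\sigma'')'}c\,\mathrm dc\wedge\mathrm db\ne0,\qquad
\det(Y_0,w)=c^2\sigma'^3\,(\sigma/\sigma')''\ne0 .
\]
Thus $\mathrm d\lambda_1,\mathrm dg_2$ is a basis of $\Pi^*$, and $v,w$ is a basis of $\Pi$.

For $j=1$, the two summands of each field in \eqref{eq:lin} are eigenvectors of $\ad(a_1\partial_{a_1})$ with eigenvalues $-1$ and $1$. So each summand lies in $\mathfrak h$. Hence $\mathfrak h$ contains $\Pi^*\partial_{a_1}$ and $a_1\Pi$. For $\ell\in\Pi^*$ and $u\in\Pi$ we have
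\begin{equation}\label{eq:br}
[\ell\partial_{a_j},a_ku]=\delta_{jk}\,\ell u-\ell(u)\,a_k\partial_{a_j}.
\end{equation}
Taking $j=k=1$ gives $\mathfrak{gl}(\Pi)\subset\mathfrak h$. For any $j$, the Euler field of $\Pi$ now separates the two summands of the first field in \eqref{eq:lin}. The action of $\mathfrak{gl}(\Pi)$ then gives $\Pi^*\partial_{a_j}$ and $a_j\Pi$. By \eqref{eq:br}, $\mathfrak h=\mathfrak{gl}_D$.

\emph{Values.} The values at $p_0$ form a nonzero $\mathfrak h$-invariant subspace, which must be $\RR^D$.

\emph{Quadratic parts.} We have $[A,C]=\lambda_2g_2a_1\partial_{a_1}+\frac12a_1^2[Y_0,Y_2]$. So $[A,C]-\lambda_2(p_0)C$ has zero $1$-jet, and its quadratic part is $g_2\,\mathrm d\lambda_2\,a_1\partial_{a_1}+a_1^2u$ for some $u\in\Pi$. The divergence of this part is $g_2\,\mathrm d\lambda_2\ne0$. It is not a multiple of the Euler field, because its $\partial_c$-component is a constant times $a_1^2$. By (F5), all quadratic parts occur.
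\end{proof}

\subsection{Local Symmetries}
\begin{lemma}\label{lem:sym}
Let $\Psi$ be an analytic local diffeomorphism on a connected open set $U\subset\{c\ne0,\ a\ne0\}$. If $D\Psi\,X_x=X_x\circ\Psi$ for every $x$, then $\Psi$ is the restriction of an element of $\Gamma$.
\end{lemma}
\begin{proof}
Write $\Psi(\theta)=(\tilde c,\tilde a,\tilde b)$. The hypothesis gives $\V_{\Psi(\theta)}=\V_\theta$, so $\tilde c\ne0$ and $\tilde a\ne0$ by \eqref{eq:span}. Elements of $\V_\theta$ are affine on lines orthogonal to $a$. The function $\sigma'$ is bounded and nonconstant, so it is not affine. Hence $\tilde a$ is parallel to $a$. Write $\tilde a=\kappa a$ and $\tilde b=\kappa b+\beta$, with $\kappa\ne0$ and $\beta$ continuous on $U$. The members of $\V_\theta$ that depend only on $a\cdot x$ are the functions $v(a\cdot x+b)$ with $v\in\V$. Therefore $\V$ is invariant under the substitution $z\mapsto\kappa z+\beta$.

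Suppose $|\kappa|\ne1$. The substitution multiplies the $k$th Taylor coefficient at its fixed point by $\kappa^k$. Only finitely many of these numbers are roots of its characteristic polynomial on $\V$. So $\sigma$ is a polynomial, which is impossible. Thus $\kappa$ is a constant sign.

Suppose $\beta$ is not constant. Then $\V$ is invariant under all small translations, and hence under $\mathrm d/\mathrm dz$. So $\V$ is the solution space of a linear differential equation whose characteristic polynomial is a real cubic. Since $z\sigma'\in\V$, every exponent occurring in $\sigma'$ is a multiple root. A real cubic has at most one multiple root, and it is real. Then $\sigma'$ is a polynomial times a real exponential. Being bounded, it is constant, a contradiction.

With $\kappa$ and $\beta$ constant, the $b$-component of the hypothesis reads $\kappa c\sigma'(z)=\tilde c\sigma'(\kappa z+\beta)$ for all $z$. Taking suprema gives $\tilde c=\epsilon c$ with a constant sign $\epsilon$. The $c$-component then reads $\epsilon\sigma(z)=\sigma(\kappa z+\beta)$.
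\end{proof}

\subsection{Proof of the Structure Theorem}\label{app:lie}
Further inputs only enlarge $L$ and $\R$, so we take $n=m+3$. The inputs for which the jet or separation assertions fail form a projection of locally closed sets. This set is measurable, so we may choose the inputs successively.

\emph{Part 1.} By \eqref{eq:span}, a hypersurface tangent to every $X_x$ has an open piece in $\{c=0\}$ or, when $m=1$, in $\{a=0\}$. The normal components there are $\sigma(z)$ and $cx\sigma'(b)$, which do not vanish identically. So no such hypersurface exists. By Lemmas~\ref{lem:spare} and~\ref{lem:jets}, the set $\E$ where $L$ is not bracket generating is thin. By (F2)--(F4), its complement is a single orbit. This orbit contains $p_0$, so it misses the invariant set $Z$, and all $2$-jets are attained on it by (F3).

It remains to show that no $\theta\in\Omega$ lies in $\E$. We may assume that $x_1,\dots,x_{m+1}$ are affinely independent and that $1+x_i\cdot x_k\ne0$ for all $i,k$. Only countably many affine functions map $x_1,\dots,x_{m+1}$ into the countable zero set of $\sigma\sigma'$. So we may also assume that no nonconstant affine function maps all inputs into that set.

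Put $z_i=a\cdot x_i+b$. At $\theta\in\Omega$, some $\sigma'(z_k)$ is then nonzero, and if $c=0$, some $\sigma(z_i)$ is nonzero. After a short flow we have $c\sigma'(z_k)\ne0$. The flow of $X_k$ changes each $z_i$ at the nonzero rate $c\sigma'(z_k)(1+x_i\cdot x_k)$. So it reaches a point where $c\sigma'(z_i)\ne0$ for all $i$. There $X_1,\dots,X_{m+1}$ are independent, and their flows sweep out a piece of a hypersurface. The orbit of $\theta$ therefore cannot lie in the thin invariant set $\E$.

\emph{Part 2.} Write $p\sim q$ if all elements of $\R$ agree at $p$ and $q$. For $Y\in L$ and $r\in\R$, the analytic function $t\mapsto r(e^{tY}p)-r(e^{tY}q)$ then has zero Taylor series. So flows preserve $\sim$. They also commute with $\Gamma$. By part 1, it suffices to treat one point $p\in\Omega$.

Fix $x_1,\dots,x_{m+2}$ as in Lemma~\ref{lem:jets}, with algebras $L_0$ and $\R_0$. Choose $p$ near $p_0$, with $c\ne0$ and $a\ne0$, at which $L_0$ attains all $2$-jets. Choose a coordinate system $F\in\R_0^D$ at $p$. Let $Q$ be the set of points that $\R_0$ does not separate from $p$. For $q\in Q$ and $Y\in L_0$ we have $YF(q)=YF(p)$, so $F$ is also a coordinate system at $q$. Since $F$ is constant on $Q$, the set $Q$ is discrete and thus countable.

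For $q\in Q$, let $\Psi_q$ be the analytic local diffeomorphism near $p$ with $\Psi_q(p)=q$ and $F\circ\Psi_q=F$. The set of $x$ for which $D\Psi_qX_x=X_x\circ\Psi_q$ is either $\RR^m$ or null. Choose $x_n$ outside all the null ones.

Now let $q\sim p$, so that $q\in Q$. Short compositions $g$ of flows of a frame in $L_0$ carry $p$ to all nearby points. Since $gq\sim gp$, we have $gq=\Psi_q(gp)$. Hence $r\circ\Psi_q=r$ near $p$ for all $r\in\R$. Applied to the components of $X_nF$, this gives $D\Psi_qX_n=X_n\circ\Psi_q$. By the choice of $x_n$, the same holds for every $X_x$. Lemma~\ref{lem:sym} gives $q\in\Gamma p$.

\emph{Part 3.} Let $V$ be such a field. Choose $Y_1,\dots,Y_k\in L$ that span $\RR^D$ at every point of $\supp V$. Write $V=\sum_jv_jY_j$ with the coefficient vector of least norm. The $v_j$ are continuous, $\Gamma$-invariant and zero on $Z$. By part 2 they are constant on the classes of $\sim$. The Stone--Weierstrass theorem approximates them by elements $r_j\in\R$, uniformly on any compact set. Finally, $\sum_jr_jY_j\in L$ by Lemma~\ref{lem:mult}. \qed

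\subsection{Proofs of the Reading and Writing Theorems}\label{app:rw}
\emph{Theorem~\ref{thm:read}.} Response functions and elements of $\R$ are polynomials in $c$ and the $\sigma^{(k)}(z_i)$. So they are bounded within any bounded distance of the support of an admissible measure, and Proposition~\ref{prop:read} applies.

Put $w=\sum_i|X_i|^2$. This function is $\Gamma$-invariant, and it is positive on the open orbit $\Omega$. For $r\in\R$ we have $rX_i\in L$. So $rw=\sum_i(rX_i)\phi_i$ is a linear combination of response functions. Thus the finite signed measure $\lambda=w(\mu-\mu')$ annihilates $\R$.

Let $F=(r_1,r_2,\dots)$ list countably many generators of $\R$. It maps the two supports into a compact product of intervals, on which polynomials in the coordinates are dense. Hence $F_\#\lambda=0$. For a compact $\Gamma$-invariant set $K\subset\Omega$, Theorem~\ref{thm:lie}(2) gives $F^{-1}(F(K))=K$, and so $\lambda(K)=0$. The invariant measures $w\bar\mu$ and $w\bar\mu'$ therefore agree on $\Omega$, and we divide by $w$.

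For the converse, the flow $\Phi_t$ obtained from $\mu$ is equivariant, so $\phi_i\circ\Phi_t$ is $\Gamma$-invariant. If $\bar\mu=\bar\mu'$, the same flow thus solves \eqref{eq:train} for $\mu'$, with the same outputs. \qed

\emph{Theorem~\ref{thm:write}.} Averaging over $\Gamma$ commutes with the controlled flows, preserves $f_\mu$, and does not increase $W_2$. So we may assume that all $\nu_s$ are $\Gamma$-invariant. Fix $\delta>0$, and choose $0=s_0<\dots<s_J=1$ so that the path has diameter less than $\delta$ on each piece. For $k\ge1$, choose invariant probability densities $\rho_k\in C_c^\infty(\Omega)$ with $W_2(\rho_k,\nu_{s_k})<\delta$.

Let $B$ be an invariant open ball of radius $R$ that contains their supports and that of $\nu_0$. Take $\eta\in(0,1)$ with $2R\sqrt{5\eta}<\delta$. Since $Z$ is null, there is an invariant probability density $\rho_0\in C_c^\infty(B\cap\Omega)$ with $\|\rho_0-\nu_0\|_{\rm TV}<\eta$. Then $W_2(\rho_0,\nu_0)<\delta$. Let $\rho(s)$ interpolate the $\rho_k$ linearly. By convexity of $W_2^2$, we have $W_2(\rho(s),\nu_s)\le2\delta$.

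We now use Moser's construction \cite{Mos}. The open set $B\cap\Omega$ is connected, because $D\ge3$. So $\rho_k-\rho_{k+1}=\operatorname{div}j_k$ for a smooth field $j_k$ with compact support in $B\cap\Omega$. By averaging we make $j_k$ equivariant. Put
\[
\tilde\rho(s)=(1-\eta)\rho(s)+\frac{\eta\mathbf 1_B}{|B|},\qquad
V_s=\frac{(1-\eta)\,j_k}{(s_{k+1}-s_k)\,\tilde\rho(s)}\quad(s_k\le s<s_{k+1}).
\]
Then $\partial_s\tilde\rho+\operatorname{div}(\tilde\rho V_s)=0$. So the flow $\Psi_s$ of $V_s$ preserves $B$ and carries $\tilde\rho(0)$ to $\tilde\rho(s)$. It follows that $\|(\Psi_s)_\#\nu_0-\rho(s)\|_{\rm TV}\le5\eta$. These two measures live on $B$, so they are within $\delta$ in $W_2$.

By Theorem~\ref{thm:lie}(3) and Proposition~\ref{prop:steer}, some controlled flow stays within $\delta$ of $\Psi_s$ on $B$. It carries $\nu_0$ to within $4\delta$ of $\nu_s$, for every $s$. The bound $|X_x(\theta)|\le C(1+|x|)(1+|\theta|)$ shows that $\mu\mapsto f_\mu(x)$ is Lipschitz on $W_2$-bounded sets, locally uniformly in $x$. Define the labels by \eqref{eq:slow}. Take $\delta$ small, and then $T$ large. \qed

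\emph{Corollary~\ref{cor:ghost}(2).} Let $\mu'$ be $\mu_0$ with its output weights doubled. Let $\mu''$ have bounded output weights, finite second moments, and $\gamma_{\mu''}=2\gamma$. The path $\nu_s=(1-s)\mu_0+\frac s2(\mu'+\mu'')$ is $W_2$-continuous, and $\gamma_{\nu_s}=\gamma_{\mu_0}+s\gamma$. Its training outputs are constant. Apply Theorem~\ref{thm:write} with a sufficiently small tolerance, and use the Lipschitz bound above. Convergence of $\mu$ in $W_2$ implies weak convergence of $\gamma_\mu$. \qed

\section{Proofs for Finite Networks}\label{app:deep}
\subsection{Depth Two}
For $d=1$, each $X_i$ acts on every neuron by the field of Section~\ref{sec:lie}, and so does each bracket. Take regular inputs. Suppose the neurons lie in $\Omega$ and in distinct $\Gamma$-orbits. Since $\Gamma$ acts freely on $\Omega$, equivariant fields with compact support in $\Omega$ take arbitrary values at the neurons. By Theorem~\ref{thm:lie}(3), the values of $L$ form a dense subspace of $\RR^D$, which must be all of it.

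The remaining networks form an invariant, locally finite union of affine subspaces of codimension at least two. This set is thin, and by (F4) $L$ is not bracket generating anywhere on it. This proves Theorem~\ref{thm:deep}(1).

Response functions are sums over the neurons. So the proof of Theorem~\ref{thm:read} applies to the empirical measures of $\theta$ and $\theta'$. If $\theta$ has no neuron in $Z$, their averages over $\Gamma$ coincide. This proves part 3.

\subsection{Algebraic Independence of the Activations}
Each of the three activations has the form $\sigma(z)=\alpha(z)\tau+\beta$. Here $\tau=1/(1+e^{-\lambda z})$, the numbers $\lambda\ne0$ and $\beta$ are constants, and $\alpha(z)$ is $2$, $1$ or $z$. Thus $\sigma'=\alpha'\tau+\lambda\alpha\tau(1-\tau)$. Let $\tau_{\ell k}$ be the value of $\tau$ at the preactivation $z_{\ell k}$, and let $N=\sum_\ell N_\ell$. In this subsection $\KK$ denotes a field of real meromorphic functions of $s$ on an interval, containing $\RR$.

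We use the following theorem of Ax \cite{Ax}. \emph{If $u_1,\dots,u_k$ are analytic functions on an interval that are linearly independent over $\QQ$ modulo constants, then $\trdeg_\RR\RR(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})\ge k+1$.}

\begin{lemma}\label{lem:peel}
Let $\theta(s)$, $x(s)$ and $\xi(s)\in\RR^D$ be analytic, with entries in $\KK$. Suppose that no entry of any $W_\ell$ vanishes identically, and that the $\tau_{\ell k}$ are algebraically independent over $\KK$. If $\xi\cdot X_x(\theta)\equiv0$, then $\xi$ vanishes outside the first layer, and $\xi_{W_1}x+\xi_{b_1}=0$.
\end{lemma}
\begin{proof}
Regard the output as $z_{d+1}$, with $\xi_{b_{d+1}}=0$. Let $\zeta_\ell$ be the derivative of $z_\ell$ in the parameter direction $\xi$. Then
\[
\zeta_{\ell+1}=\xi_{W_{\ell+1}}\sigma(z_\ell)+\xi_{b_{\ell+1}}+W_{\ell+1}\operatorname{diag}(\sigma'(z_\ell))\,\zeta_\ell .
\]
Both $z_\ell$ and $\zeta_\ell$ lie in the field generated over $\KK$ by the $\tau$ of the layers below $\ell$. Also $\alpha(z_{\ell j})\not\equiv0$, since $\tau_{\ell j}$ is not constant.

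Suppose $\zeta_{\ell+1}=0$. In its $k$th entry, the coefficient of $\tau_{\ell j}^2$ is $-\lambda\alpha(z_{\ell j})(W_{\ell+1})_{kj}\zeta_{\ell j}$. Hence $\zeta_\ell=0$. The coefficients of the $\tau_{\ell j}$ then give $\xi_{W_{\ell+1}}=0$, and the constant term gives $\xi_{b_{\ell+1}}=0$. Descend from $\zeta_{d+1}=0$ to $\zeta_1=\xi_{W_1}x+\xi_{b_1}=0$.
\end{proof}

We also need an observation about the subspace $\{W_\ell=0\}$. Put $\delta_\ell=\partial\phi_x/\partial z_\ell$, with $\delta_{d+1}=1$.

\textbf{(O)} On $\{W_\ell=0\}$, the gradient of $\phi_x$ in all lower layers vanishes. The vector $\delta_\ell$ depends only on $b_\ell$ and the higher layers, while $h_{\ell-1}$ depends only on $x$ and the lower layers. Each spans its ambient space as these vary. For $\delta_\ell$, keep a single path from a chosen neuron to the output. For $h_{\ell-1}$, vary $b_{\ell-1}$, or vary $x$ if $\ell=1$.

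\begin{lemma}\label{lem:rank}
For almost every $(\theta,x_1,\dots,x_{m+2})$, the vectors $(\ad X_1)^kX_i(\theta)$ span $\RR^D$, and so do the gradients $\nabla(X_1^k\phi_i)(\theta)$. Here $k\ge0$ and $2\le i\le m+2$.
\end{lemma}
\begin{proof}
By analyticity, one example suffices.

\emph{Choice of $\theta$ and $x_1$.} For a nonzero integer array $q=(q_{\ell k})$, consider
\[
G_q(\theta,x_1,x)=\sum_{\ell,k}q_{\ell k}\,\nabla_\theta z_{\ell k}(x)\cdot X_{x_1}(\theta).
\]
Let $\ell$ be the highest layer with $q_\ell\ne0$. By (O), on $\{W_\ell=0\}$ we have
\[
G_q=(q_\ell\cdot\delta_\ell)\bigl(1+h_{\ell-1}(x)\cdot h_{\ell-1}(x_1)\bigr).
\]
The first factor can be made nonzero, and $h_{\ell-1}$ can be made nonconstant. The second factor is then nonconstant in $x$ for some $x_1$. Otherwise $h_{\ell-1}(x)-h_{\ell-1}(x')$ would be orthogonal to itself for all $x,x'$. By (F1), we can fix $(\theta,x_1)$ such that no weight vanishes and every $G_q(\theta,x_1,\cdot)$ is nonconstant.

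\emph{Choice of the other inputs.} Let $\theta(s)=e^{sX_1}\theta$ for small $s$, and let $M(s)$ be the Jacobian of $e^{sX_1}$ at $\theta$. Let $\KK$ be generated by the entries of $\theta(s)$ and $M(s)$. Fix an integer $R>\trdeg_\RR\KK$. Call an input $x$ \emph{good} if its $N$ functions $\tau_{\ell k}$ along $\theta(s)$ are algebraically independent over $\KK$.

Consider $R$ inputs $x^{(1)},\dots,x^{(R)}$ and their $RN$ preactivations along $\theta(s)$. The derivative at $s=0$ of a nontrivial integer combination of these has the form $\sum_rG_{q^{(r)}}(\theta,x_1,x^{(r)})$. This is a nonconstant analytic function of the $R$ inputs. So for almost every $R$-tuple, the preactivations are linearly independent over $\QQ$ modulo constants.

The field generated over $\KK$ by the corresponding $\tau$ contains these preactivations $z$ and the functions $e^{-\lambda z}$. By Ax's theorem, its transcendence degree over $\RR$ exceeds $RN$. If no $x^{(r)}$ were good, that degree would be at most $\trdeg_\RR\KK+R(N-1)<RN$. So almost every $R$-tuple contains a good input. Hence the good inputs lie in no hyperplane, and we can choose affinely independent good inputs $x_2,\dots,x_{m+2}$.

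\emph{The two spans.} By Lemma~\ref{lem:peel}, if an analytic $\xi(s)$ has entries in $\KK$ and $\xi(s)\cdot X_i(\theta(s))\equiv0$ for $2\le i\le m+2$, then $\xi=0$. For $v\in\RR^D$, the $k$th derivatives at $s=0$ of
\[
\bigl(M(s)^{-\mathsf T}v\bigr)\cdot X_i(\theta(s))\qquad\text{and}\qquad\bigl(M(s)v\bigr)\cdot X_i(\theta(s))
\]
are $v\cdot(\ad X_1)^kX_i(\theta)$ and $v\cdot\nabla(X_1^k\phi_i)(\theta)$. So a vector $v$ orthogonal to either family is zero.
\end{proof}

\begin{lemma}\label{lem:nohyp}
No piece of an analytic hypersurface in $\RR^D$ is tangent to every $X_x$.
\end{lemma}
\begin{proof}
Let $\theta$ be such that the entries of each $W_\ell$ are linearly independent over $\QQ$. We claim that the vectors $X_x(\theta)$ span $\RR^D$.

Take $x(s)=se_j$ and $\KK=\RR(s)$. The first-layer preactivations are linearly independent over $\QQ$ modulo constants. Suppose this holds for all preactivations up to layer $\ell$. By Ax's theorem, the $\tau$ of these layers are algebraically independent over $\KK$. In an integer combination of the preactivations up to layer $\ell+1$, the coefficient of $\tau_{\ell1}$ is $\alpha(z_{\ell1})\sum_kq_{\ell+1,k}(W_{\ell+1})_{k1}$. If the combination is constant, this forces $q_{\ell+1}=0$, and then $q=0$. By induction, all the $\tau$ are algebraically independent over $\KK$. Now let $\xi$ be a constant vector orthogonal to every $X_x(\theta)$. Lemma~\ref{lem:peel}, applied for each $j$, gives $\xi=0$. This proves the claim.

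A hypersurface tangent to every $X_x$ is therefore covered by the hyperplanes $\{\langle Q,W_\ell\rangle=0\}$, where $Q$ is a nonzero integer matrix. By Baire's theorem it has an open piece in one of them. The normal component $\delta_\ell\cdot Qh_{\ell-1}$ of $X_x$ then vanishes on the whole hyperplane, by analyticity. In particular it vanishes on $\{W_\ell=0\}$. By (O), $Q=0$, a contradiction.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:deep}}
\emph{Part 1.} Combine Lemmas~\ref{lem:rank} and~\ref{lem:nohyp} with Lemma~\ref{lem:spare}.

\emph{Part 2, in both cases.} Subdivide the path finely. Move the interior division points slightly, so that they lie outside $\E$. Consecutive points lie in a small ball $B$, and $B\setminus\E$ is connected by (F2). Join them within $B\setminus\E$ by (F4), using the corresponding time interval. This gives a piecewise constant control that follows $\vartheta$ as closely as we wish and has the exact endpoints. Define the labels by \eqref{eq:slow} with $T$ large.

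\emph{Part 3.} Fix $(\theta,x_1,\dots,x_{m+2})$ as in Lemma~\ref{lem:rank}. There are brackets $Y_1,\dots,Y_D$ and response functions $F_1,\dots,F_D$ of these inputs for which the matrix $(Y_jF_k(\theta))$ is invertible. Let $Q$ be the set of $\theta'$ at which all response functions of these inputs take the same values as at $\theta$. The matrix is the same at every $\theta'\in Q$. So $F$ is a coordinate system at each point of $Q$, and it is constant on $Q$. Hence $Q$ is countable.

For almost every $x_{m+3}$, each $\theta'\in Q$ that represents a different function has $\phi_{m+3}(\theta')\ne\phi_{m+3}(\theta)$. On the other hand, by Proposition~\ref{prop:read}, equal loss curves force both $\theta'\in Q$ and $\phi_{m+3}(\theta')=\phi_{m+3}(\theta)$. Finally, consider the set of $(\theta,x_1,\dots,x_n)$ for which some $\theta'$ has the same response values but represents a different function. It is a projection of a locally closed set, so it is measurable, and Fubini's theorem completes the proof. \qed

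\subsection{Proof of the Interpolation Corollary}\label{app:interp}
Connectedness of the set of interpolants of a wide network is a known phenomenon \cite{Ngu}. We give the short argument needed here. Let $\mathcal T$ be the closed set of hidden-layer parameters for which $h_d(x_1),\dots,h_d(x_n)$ are linearly dependent. We show that $\mathcal T$ is thin. The inputs may be assumed distinct, and there are two cases at a point of $\mathcal T$.

Suppose two inputs have the same features in some layer $\ell<d$, and take the first such layer. Given the lower layers, each of two neurons in layer $\ell$ then satisfies a nontrivial analytic equation in its own incoming parameters.

Otherwise the $h_{d-1}(x_i)$ are distinct. Since $\sigma$ is not a polynomial, the vectors $(\sigma(w\cdot h_{d-1}(x_i)+b))_i$ span $\RR^n$ as $w$ and $b$ vary \cite{LLPS}. So two disjoint groups of $n$ neurons in layer $d$ each satisfy a nontrivial analytic equation in their own parameters, namely the vanishing of an $n\times n$ minor.

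In both cases we have two nontrivial equations in disjoint blocks of variables. Apply the construction in (F1) within each block. This covers $\mathcal T$ by countably many submanifolds of codimension two, so $\mathcal T$ is thin.

Put $\E'=\E\cup(\mathcal T\times\RR^{N_d})$. By (F2), the hidden parameters of $\theta^0$ and $\theta^1$ are joined by a path outside $\mathcal T$. Along it, the least-norm output weights that fit $y^*$ vary continuously. At each end, join them to the given output weights by a segment. This gives a path of interpolants from $\theta^0$ to $\theta^1$, and Theorem~\ref{thm:deep}(2) applies to it. After time $T$ the labels are $y^*$, for which $\theta^1$ is stationary. \qed

\end{document}
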